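# Bounded fractionality of the multiflow feasibility problem in regular matroids

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the multiflow feasibility problem in regular matroids, where the matroid $N$ formed by the demand elements is fixed. We characterize those $N$ for which feasible integer instances have solutions with bounded denominators. The only obstruction is that three disjoint demands can be passed to a graphic summand. For demands lying in two triangles, we show that every even denominator which suffices under the Euler condition in graphs also suffices in regular matroids. In contrast with graphs, where a finite fractionality divides 24, every positive integer divides the finite fractionality of some regular matroid.

## 1 Introduction

Let $M$ be a binary matroid and let $F$ be a set of its elements. Each $f\in F$ has a rational *demand* $q(f)\ge0$, and every other element $e$ has a rational *capacity* $c(e)\ge 0$. Following Seymour [14], the *multiflow feasibility problem* is:

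(1.1) Find nonnegative values $\lambda(C)$ on the circuits $C$ with $|C\cap F|=1$ such that
$$\sum_{C\ni e}\lambda(C)\le c(e)\quad(e\notin F),\qquad \sum_{C\ni f}\lambda(C)=q(f)\quad(f\in F).$$

A solution $\lambda$ is a *multiflow*. It is *$1/k$-integral* if $k\lambda$ is integral. The *Euler condition* says that $c,q$ are integral and have an even total on every cocircuit.

If $M$ is the cycle matroid of a graph, then (1.1) is the usual undirected multiflow problem, and $F$ is the edge set of the *demand graph* $H$. Karzanov [6] asked which $H$ have bounded *fractionality*, meaning that one denominator serves all feasible integer instances. The answer is as follows.

**Theorem 1.1** ([2, 5, 9]; see [12])**.** *A demand graph has bounded fractionality if and only if it has no matching of size 3. In that case every feasible instance satisfying the Euler condition has a $1/12$-integral multiflow.*

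A graph with no matching of size 3 is contained in $K_5$, the union of two stars, the union of a star and a triangle, or $K_3+K_3$. In the first three cases the multiflow can be taken integral. The last case is due to Hirai [2], who later extended it to weighted maximization [4]. Li and Liu have recently proved Karzanov's conjecture that 12 can be replaced by 2; we take this statement from the account in [8, Section II-E].

The graph $K_3+K_3$ has a meaning in matroid theory. By Seymour's theorem [13], regular matroids are built from graphic matroids, cographic matroids and $R_{10}$ by gluing along points and triangles. A graph in the middle of a chain of such gluings meets the rest of the matroid in two triangles, so the demands passed to it form a subgraph of $K_3+K_3$. This suggests posing Karzanov's problem for regular matroids.

For a simple regular matroid $N$, let $\mathrm{frac}(N)$ be the least positive integer $k$ such that every feasible instance of (1.1) with $M$ regular, $M|F\simeq N$ and integral $c,q$ has a $1/k$-integral multiflow. Put $\mathrm{frac}(N)=\infty$ if there is no such $k$. We ask:

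> For which $N$ is $\mathrm{frac}(N)$ finite, and how large can a finite value be?

Earlier work on matroid multiflows classifies the ambient matroid. Seymour [14] determined the binary matroids in which the cut condition suffices for a given number $k\ge2$ of demands. In particular, it suffices for two demands in every regular matroid. Marcus and Sebő [10] did the same, for arbitrary demands, with the cut condition supplemented by three further conditions. We know of no classification by the demand matroid.

**Graphic presentations.** We regard a simple binary matroid as a set of nonzero vectors, called *points*, over $\mathrm{GF}(2)$, and write $\langle X\rangle$ for the linear span of $X$. A *joint* is the empty set, a point, or a triangle. Two matroids $M_1,M_2$ are *glued along the joint $Z$* if
$$Z\subseteq M_1\cap M_2\quad\text{and}\quad\langle M_1\rangle\cap\langle M_2\rangle=\langle Z\rangle .$$
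Then $M_1\cup M_2$ is their generalized parallel connection. It is regular if both are regular, and graphic if both are graphic [11].

A *graphic presentation* of $N$ consists of a simple graph $G$, with cycle matroid $P$, and regular matroids $B_1,\dots,B_r$ $(r\ge0)$, called *branches*, such that:

- each $B_j$ is glued along a joint $Z_j\subseteq P$ to the union $A_j$ of $P$ and the other branches;
- $N$ is contained in $M=P\cup B_1\cup\dots\cup B_r$.

An edge $t$ of $G$ is *live* if it is the sum of an independent set $I\subseteq M$ with
$$I\cap N\neq\emptyset\quad\text{and}\quad\langle I\rangle\cap\langle P\rangle=\{0,t\}.$$
Informally, $t$ belongs to $N$, or a demand in a branch can be passed to $G$ as a demand on $t$ alone. Our main result is the following.

**Theorem 1.2.** *A simple regular matroid $N$ has finite fractionality if and only if no graphic presentation of $N$ has three vertex-disjoint live edges. It suffices to examine the presentations with $M\subseteq\langle N\rangle$.*

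The second sentence makes the criterion a finite test. In two main cases it becomes explicit.

**Corollary 1.3.** *Let $N$ be a simple regular matroid.*

(1) *If $N$ is graphic, then $\mathrm{frac}(N)<\infty$ if and only if no graph with cycle matroid $N$ has a matching of size 3.*

(2) *If $N$ is internally 4-connected and not graphic, then $\mathrm{frac}(N)<\infty$.*

For two triangles, nothing is lost in passing from graphs to regular matroids, although the chain of gluings between the triangles may be arbitrarily long.

**Theorem 1.4.** *Let $k$ be an even integer such that, in graphs, every feasible instance with demand graph $K_3+K_3$ satisfying the Euler condition has a $1/k$-integral multiflow. Then the same holds in every regular matroid in which $F$ is contained in the union of two triangles.*

By [2] we may take $k=12$. With the theorem of Li and Liu we may take $k=2$. Together with the known lower bound for graphs [12, p. 1275], this gives $\mathrm{frac}(M(K_3+K_3))=4$. None of our proofs uses their theorem.

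For other demand matroids there is no common bound.

**Theorem 1.5.** *For every even $k\ge6$ there is a simple regular matroid with $10k+1$ elements whose fractionality is finite and divisible by $k$.*

The paper is organized as follows. Section 2 describes how multiflows pass through joints, building on the method of [14]. Section 3 proves Theorem 1.4. Section 4 proves Theorem 1.2 and Corollary 1.3. Section 5 proves Theorem 1.5, and Section 6 contains concluding remarks.

**Notation.** A *weight* on $M$ is a vector $w\in\mathbf Q^M$, extended by zero to larger matroids. The characteristic vector of $X$ is $\chi_X$, and the rank of $X$ is $r(X)$. For a graph $Q$, a *$Q$-metric* on a graph $G$ is a vector $d^\rho(xy)=\mathrm{dist}_Q(\rho(x),\rho(y))$, where $\rho:VG\to VQ$ is any map.

## 2 Multiflows and joints

### 2.1 Weights

The *net weight* of an instance of (1.1) assigns to each point the total capacity minus the total demand of the elements represented by that point. We call the points with $w(e)<0$ the *demands* of $w$.

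Let $\Sigma(M)$ be the additive monoid generated by the vectors $\chi_e$ $(e\in M)$ and $\chi_C-2\chi_f$ ($C$ a circuit, $f\in C$). Let $K(M)$ be the rational cone that they generate.

**Lemma 2.1.** *An instance with net weight $w$ is feasible if and only if $w\in K(M)$. An integer instance has an integral multiflow if and only if $w\in\Sigma(M)$.*

*Proof.* By scaling, it suffices to prove the second statement. The only-if part is clear. Conversely, every $w\in\Sigma(M)$ is the net weight of some instance with an integral multiflow. Split all elements into unit copies. Two instances with the same net weight then differ by adding and removing pairs consisting of a demand element $f$ and a parallel supply element $e$.

Adding a pair is harmless. So is removing one, unless $e$ lies in the circuit $C'$ of another demand element $f'$. In that case let $C$ be the circuit of $f$. The set $(C'-e)\cup(C-f)$ has sum zero, so it contains a circuit through $f'$. □

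In particular, membership in $K$ or $\Sigma$ is unaffected by adding points of weight zero.

For a linear functional $g$ over $\mathrm{GF}(2)$, put $w(g)=\sum\{w(e)\mid g(e)=1\}$. The *cut condition* says that $w(g)\ge0$ for all $g$. It holds on $K(M)$. We call $w$ *Eulerian* if it is integral and $\sum_e w(e)e=0$ over $\mathrm{GF}(2)$, that is, if every $w(g)$ is even. An instance satisfying the Euler condition has an Eulerian net weight.

**Lemma 2.2.** *If $M_1,M_2$ are glued along $Z$, then $K(M_1\cup M_2)=K(M_1)+K(M_2)$, and likewise for $\Sigma$.*

*Proof.* Let $C$ be a circuit contained in neither part, with $f\in C\cap M_1$. The sets $C_1=C\cap M_1$ and $C_2=C\setminus M_1$ have the same sum $z\in Z$, and $z\notin C$. Both $C_1+z$ and $C_2+z$ are circuits, and
$$\chi_C-2\chi_f=(\chi_{C_1+z}-2\chi_f)+(\chi_{C_2+z}-2\chi_z).\qquad\square$$

Thus, for weights $w_i$ on $M_i$, we have $w_1+w_2\in K(M_1\cup M_2)$ if and only if $w_1+\alpha\in K(M_1)$ and $w_2-\alpha\in K(M_2)$ for some $\alpha\in\mathbf Q^Z$.

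### 2.2 Decomposition

A *decomposition* of $M$ is a tree whose nodes $v$ carry *pieces* $M_v$ with union $M$, such that:

- each piece is graphic, cographic, or isomorphic to $R_{10}$;
- for each tree edge $uv$, the unions of the pieces on its two sides are glued along a joint contained in $M_u\cap M_v$.

Recall that $R_{10}$ has no triangle. We observe:

(2.1) Every joint $Z\subseteq M$ lies in a single piece.

Indeed, both sides of a tree edge are flats of $M$, so one of them contains $Z$. Orient each tree edge towards such a side. The piece at a sink contains $Z$.

**Lemma 2.3.** *Every simple regular matroid $M$ is contained in a regular matroid with the same span that has a decomposition.*

*Proof.* Use induction on the rank. Suppose that $M$ is not graphic, cographic or $R_{10}$. By [13], it has a partition into two nonspanning sets $X_1,X_2$ such that $X_1\cup Z$ and $X_2\cup Z$ are regular and glued along a joint $Z$. Apply induction to both, and join the two trees at pieces containing $Z$. □

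We use the following known results.

**Theorem 2.4** ([9, 14, 15]; see [12])**.** *Let $w$ be a weight on a regular matroid $M$ satisfying the cut condition. Suppose that*

(a) *$w$ has at most two demands, or*

(b) *$M$ is cographic, or*

(c) *$M$ is graphic and the demands lie in a triangle.*

*Then $w\in K(M)$, and $w\in\Sigma(M)$ if $w$ is Eulerian.*

Let $\Gamma$ be the 16-vertex graph obtained from $K_{3,3}$ by subdividing each edge and joining a new vertex to the nine subdividing vertices. It contains $K_2$ and $K_{2,3}$ isometrically.

**Theorem 2.5** ([2, 5, 7, 9])**.** *Let $w$ be a weight on the cycle matroid $P$ of a graph.*

(a) *Suppose that the demands contain no matching of size 3. Then $w\in K(P)$ if and only if $w\cdot d\ge0$ for every $\Gamma$-metric $d$. If such a $w$ is integral, then $24w\in\Sigma(P)$.*

(b) *Suppose that the demands lie in the union of a star and a triangle. Then $w\in K(P)$ if and only if $w$ satisfies the cut condition and $w\cdot d\ge0$ for every $K_{2,3}$-metric $d$. If such a $w$ is Eulerian, then $w\in\Sigma(P)$.*

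For $K_3+K_3$, the first assertion of (a) follows from [2, Theorem 2.1 and Section 2.2]; see also [3].

### 2.3 Thresholds

A *leg* of a joint $Z$ is a nonzero linear functional on $\langle Z\rangle$. There are $|Z|$ legs. For a leg $h$, put $\gamma_h=2\chi_z$ if $Z=\{z\}$. If $Z$ is a triangle, put $\gamma_h=\chi_Z-2\chi_z$, where $z$ is the point of $Z$ with $h(z)=0$. The vectors $\gamma_h$ are Eulerian and belong to $\Sigma(Z)$, and
$$\alpha=\tfrac12\sum_h\alpha(h)\gamma_h\qquad(\alpha\in\mathbf Q^Z).$$
So the leg values $\alpha(h)$ are coordinates on $\mathbf Q^Z$. Write $\alpha\preceq\beta$ if $\alpha(h)\le\beta(h)$ for all legs $h$. This implies $\beta-\alpha\in K(Z)$. The symbols $\le$ and $<$ refer to the entries $\alpha(z)$.

Let $u$ be a weight on a matroid containing $Z$. Its *threshold* $\theta\in\mathbf Q^Z$ is defined by
$$\theta(h)=-\min\{u(g)\mid g\text{ extends }h\}.$$
It has three properties.

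(2.2) If $u+\alpha$ satisfies the cut condition for some $\alpha\in\mathbf Q^Z$, then it does so exactly for $\alpha\succeq\theta$.

(2.3) If $u$ is integral and $z_0=\sum_e u(e)e$ lies in $\langle Z\rangle$, then $\theta$ is integral and $u+\theta$ is Eulerian.

(2.4) If $u\ge0$, then $\theta\le0$.

The first is immediate. For (2.3), we have $\theta(h)\equiv h(z_0)\pmod 2$. The three legs of a triangle sum to zero, so the three values $\theta(h)$ have an even sum. Hence $\theta$ is integral, and every $(u+\theta)(g)$ is even. For (2.4), the inequality $u(g+g')\le u(g)+u(g')$ shows that the numbers $-\theta(h)\ge0$ satisfy the triangle inequalities.

**Lemma 2.6** (pruning)**.** *Let $M_1,M_2$ be glued along $Z$. Let $w$ be a weight on their union with all demands in $M_1$. Then $w=x_1+x_2$, where $x_i$ is a weight on $M_i$, such that:*

(1) *every demand of $x_1$ is a demand of $w$;*

(2) *$x_2$ satisfies the cut condition and has its demands in $Z$;*

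(3) *if $w$ is Eulerian, then so are $x_1$ and $x_2$;*

(4) *if $w$ satisfies the cut condition, or belongs to $K$, then the same holds for $x_1$.*

*Proof.* Let $w_1$ and $w_2\ge0$ be the restrictions of $w$ to $M_1$ and $M_2\setminus Z$, and let $\theta$ be the threshold of $w_2$. Put $x_1=w_1-\theta$ and $x_2=w_2+\theta$. Then (1)–(3) follow from (2.2)–(2.4).

A functional $g_1$ on $\langle M_1\rangle$ extends to a functional $g$ minimizing $w_2(g)$, and then $x_1(g_1)=w(g)$. This gives the cut condition in (4). If $w\in K$, take $\alpha$ with $w_1-\alpha\in K(M_1)$ and $w_2+\alpha\in K(M_2)$. Then $\alpha\succeq\theta$, so $x_1=(w_1-\alpha)+(\alpha-\theta)\in K(M_1)$. □

**Proposition 2.7.** *The conclusion of Theorem 2.4 also holds for a regular matroid $M$ in each of the following cases:*

(a) *the demands lie in one joint;*

(b) *the demands consist of at most two points from each of two joints.*

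*Proof.* By scaling we may assume that $w$ is Eulerian.

(a) Take a decomposition, rooted at a piece containing the joint. Theorem 2.4 handles a single piece. Otherwise prune a leaf other than the root by Lemma 2.6, and use induction.

(b) We adapt the usual reduction of two stars to two commodities. Partition the demands into two sets, each consisting of at most two points of a joint. Consider such a set $\{t_1,t_2\}$ of size two, and put $q_i=-w(t_i)$. Add points $\sigma,\sigma+t_1,\sigma+t_2$, where $\sigma$ is outside the current span. This glues $M(K_4)$ along a triangle. Add to $w$ the vector
$$\sum_{i=1,2}q_i(\chi_{t_i}+\chi_{\sigma+t_i}-\chi_\sigma).$$
The cut and Euler conditions are preserved. After treating both sets there are at most two demands, so Theorem 2.4 (a) gives an integral multiflow.

The three new points form a cocircuit of total weight zero. Hence exactly $q_i$ of the circuits through $\sigma$ use $\sigma+t_i$, and no other circuit does. Replacing $\{\sigma,\sigma+t_i\}$ by $t_i$ gives an integral multiflow for $w$. □

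By Lemma 2.6 and Proposition 2.7 (a), we obtain:

(2.5) To prove $kw\in\Sigma(M)$ for an Eulerian $w\in K(M)$, we may prune any leaf piece whose removal retains all demands. The remaining weight is Eulerian, lies in $K$, and has no new demand.

## 3 Two triangles

We prove Theorem 1.4 in the following form. If $w\in K(M)$ is Eulerian and its demands lie in two joints $L,L'$, then $kw\in\Sigma(M)$.

By Lemma 2.3, (2.1) and (2.5), we may assume that $M$ has a decomposition into a path $P_1,\dots,P_m$ with $L\subseteq P_1$ and $L'\subseteq P_m$. We use induction on $m$. For $m=1$ the claim follows from Theorem 2.4, Theorem 2.5 (b) and the hypothesis on $k$.

**Setting up.** Let $m\ge2$. Let $Z$ be the joint between $P_1$ and $P_2$, and let $Z'$ be the joint between $P_{m-1}$ and $P_m$. Put $Q=P_2\cup\dots\cup P_{m-1}$, or $Q=Z=Z'$ if $m=2$.

Write $w=u+v+u'$ with integral weights on $P_1,Q,P_m$ respectively, such that $v\ge0$ and the demands of $u,u'$ lie in $L,L'$. By Lemma 2.2, the three weights
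$$u+\alpha,\qquad v-\alpha-\beta,\qquad u'+\beta \tag{3.1}$$
lie in their cones for some $(\alpha,\beta)=(\alpha^*,\beta^*)\in\mathbf Q^Z\times\mathbf Q^{Z'}$.

Let $\theta,\theta'$ be the thresholds of $u,u'$. Introduce coordinates by
$$\alpha=\theta+\sum_h\xi_h\gamma_h,\qquad \beta=\theta'+\sum_{h'}\eta_{h'}\gamma_{h'}.$$
By (2.3), the weights (3.1) are Eulerian when $\xi,\eta$ are integral, and their doubles are Eulerian when $\xi,\eta$ are half-integral.

Consider the following system (S), which $(\alpha^*,\beta^*)$ satisfies:

- the cut condition for each of the three weights (3.1);
- if $P_1$ is graphic, the inequality $(u+\alpha)\cdot d\ge0$ for every $K_{2,3}$-metric $d$ with $d\cdot\chi_Z\le4$;
- if $P_m$ is graphic, the corresponding inequalities for $u'+\beta$ and $Z'$.

(3.2) The system (S) has a solution with $\xi,\eta$ half-integral.

*Proof.* A $K_{2,3}$-metric has an even sum on every cycle, so its product with any Eulerian weight is even. The even numbers $d\cdot\gamma_h$ are nonnegative, and their sum is at most 4 for the metrics in (S). A cut restricts to at most one leg of each joint.

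Hence, after division by 2, each nonconstant inequality of (S) has the form $\pm x\ge b$ or $\pm x\pm y\ge b$. Here $b$ is an integer and $x,y$ are coordinates, possibly equal. The map $x\mapsto(\lfloor x\rfloor+\lceil x\rceil)/2$ is monotone and odd, and commutes with integer translations. So it preserves all these inequalities. □

(3.3) Suppose that $\xi$ is half-integral, that $u+\alpha$ satisfies its inequalities in (S), and that $\alpha$ has at most two negative entries. Then $2(u+\alpha)\in\Sigma(P_1)$.

*Proof.* If $P_1$ is not graphic, apply Theorem 2.4. Otherwise the demands lie in the union of $L$ and a star. By Theorem 2.5 (b), it suffices to verify the omitted $K_{2,3}$-metrics.

Let $\{s,t\}$ and $\{x_1,x_2,x_3\}$ be the sides of $K_{2,3}$. An omitted metric $d$ maps the three vertices of $Z$ onto $x_1,x_2,x_3$. If an edge of $L$ is mapped onto $st$, then no edge of $L$ is mapped onto a pair $x_ix_j$. Hence at least one of the four nonadjacent pairs of $K_{2,3}$ is the image of no demand.

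Identify the two vertices of this pair. We obtain a $K_{1,3}$-metric or a $C_4$-metric $d'\le d$, which is a sum of cuts and agrees with $d$ on all demands. Therefore $(u+\alpha)\cdot d\ge(u+\alpha)\cdot d'\ge0$. □

**Correcting the signs.** Take a half-integral solution of (S). All entries of $\alpha$ and $\beta$ are then half-integers. A *step* changes one coordinate $\xi_h$ by $1/2$, and so changes every entry of $\alpha$ by $\pm1/2$. Put $R=Q\cup P_m$ and $y=v+u'$.

Suppose first that $\alpha$ has three negative entries. Let $-\tau$ be the threshold of $y$ on $Z$. Since $y-\alpha$ and $y-\alpha^*$ satisfy the cut condition, we have $\alpha\preceq\tau$ and $\alpha^*\preceq\tau$. By (2.3), both $y-\tau$ and $u+\tau$ are Eulerian, so $\tau$ has integral $\xi$-coordinates.

Increase $\alpha$ by steps towards $\tau$, until an entry becomes zero or $\alpha=\tau$. The inequalities for $u+\alpha$ persist. At the end $\alpha\le0$, so $y-\alpha$ satisfies the cut condition and has its demands in $L'$. Proposition 2.7 (a) gives $2(y-\alpha)\in\Sigma(R)$.

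If an entry of $\alpha$ is zero, then (3.3) gives $2(u+\alpha)\in\Sigma(P_1)$. Otherwise $u+\alpha=u+\tau$ is Eulerian, lies in $K(P_1)$ because $\tau\succeq\alpha^*$, and has its demands in $L\cup Z$. The case $m=1$ then gives $k(u+\alpha)\in\Sigma(P_1)$. Since $k$ is even, $kw\in\Sigma(M)$ in both cases.

By symmetry, we may now assume that $\alpha$ and $\beta$ each have at most two negative entries. Then (3.3) gives
$$2(u+\alpha)\in\Sigma(P_1),\qquad 2(u'+\beta)\in\Sigma(P_m).\tag{3.4}$$

Suppose that $\alpha$ has three positive entries. Decrease it by steps towards $\theta$, until an entry becomes zero or $\alpha=\theta$. The cut conditions for $u+\alpha$ and $v-\alpha-\beta$ persist. Since $\alpha\ge0$, Proposition 2.7 (a) shows that (3.4) persists too.

If we reach $\alpha=\theta$, then $y-\theta$ is Eulerian and lies in $K(R)$, because $\theta\preceq\alpha^*$. Its demands lie in $Z\cup L'$, so induction finishes the proof. Otherwise $\alpha$ now has a zero entry. Treat $\beta$ in the same way.

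We are left with the case where (3.4) holds and $\alpha,\beta$ each have at most two positive entries. Proposition 2.7 (b) gives $2(v-\alpha-\beta)\in\Sigma(Q)$. Hence $2w\in\Sigma(M)$, which completes the proof of Theorem 1.4.

## 4 The classification

We first record a property of live edges.

(4.1) If $I$ shows that $t$ is live, then either $I=\{t\}$, or $I\subseteq B_j\setminus P$ and $t\in Z_j$ for some $j$.

Indeed, $I\cap P$ and the sets $I\cap(B_j\setminus P)$ partition $I$, and each has its sum in $\langle I\rangle\cap\langle P\rangle=\{0,t\}$. Since $I$ is independent, exactly one of them is nonempty.

### 4.1 Three disjoint live edges

Suppose that $t_1,t_2,t_3$ are disjoint live edges, shown by sets $I_i$, and choose $f_i\in I_i\cap N$. Two disjoint edges do not lie in one joint. So those $I_i$ that are not singletons lie in different branches.

Fix $k$. By Lomonosov's examples [9], there is a feasible integer three-commodity instance $(G_0,c,q)$ with six distinct terminals and no $1/k$-integral multiflow. Attach $G_0$ to $G$ by identifying its terminal pairs with the ends of $t_1,t_2,t_3$, and keep the same branches. The resulting matroid is regular and contains $N$.

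Put demand $q_i$ on $f_i$, capacity $q_i$ on each point of $I_i-f_i$, and capacities $c$ on $G_0$. All other capacities and demands are zero. A circuit within $G_0\cup I_1\cup I_2\cup I_3$ that meets $I_i$ contains all of $I_i$. Hence the usable circuits for $f_i$ are exactly the unions of $I_i$ with a path of $G_0$ joining the ends of $t_i$. The new instance is thus feasible and has no $1/k$-integral multiflow. Therefore $\mathrm{frac}(N)=\infty$.

Next we prove the last sentence of Theorem 1.2.

**Lemma 4.1.** *If $N$ has a presentation with three disjoint live edges, then it has one with $\langle M\rangle=\langle N\rangle$. If $N$ is connected, such a presentation has $r(P)\ge5$.*

*Proof.* Suppose that some $I_i$ contains a point $e\notin\langle N\rangle$. By (4.1), $e\in B_j\setminus P$ for some $j$. Contract $e$ and simplify. This changes neither $N$ nor $P$ nor the other branches, and $I_i-e$ shows that $t_i$ is still live.

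So we may assume that all $I_i$, and hence all $t_i$, lie in $\langle N\rangle$. Now replace $P$, the branches and the joints by their intersections with $\langle N\rangle$.

If $N$ is connected and spans $M$, then $M$ is connected. So is $P$, since a splitting of $P$ into direct summands would extend to $M$. Thus the edges of $G$ form a connected graph on at least six vertices. □

### 4.2 Long chains

Suppose that some pieces of a decomposition are *marked*, including all leaves. A *junction* is a piece that is marked or has degree at least 3 in the tree. A *link* is a maximal path of other pieces. If at most $n$ pieces are marked, there are at most $2n$ junctions and at most $2n$ links.

**Proposition 4.2.** *For all $n,s$ there is an integer $\kappa>0$ with the following property. Suppose that at most $n$ pieces are marked, and that each junction is cographic or has at most $s$ points. If $w\in K(M)$ is integral and each demand lies in a marked piece, then $\kappa w\in\Sigma(M)$.*

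*Proof.* Write $w=\sum_v w_v$ with integral weights on the pieces, such that $w_v\ge0$ for unmarked $v$. By Lemma 2.2 there is a vector on the joint of each tree edge, to be added at one end and subtracted at the other, which brings every $w_v$ into $K(M_v)$.

Consider a link $P_1,\dots,P_m$ with joints $Z_0,\dots,Z_m$, where $P_i$ has the modified weight $w_i-\alpha_{i-1}+\alpha_i$. Call an index $i$ *positive* if $\alpha_i$ has three positive entries, and *negative* if it has three negative entries.

Let $p$ be the largest positive index, or $p=0$ if there is none. If $p=m$, keep the link as one segment, whose demands lie in $Z_0$. Otherwise let $p'$ be the smallest negative index greater than $p$, or $p'=m$ if there is none. Cut the link at $Z_p,Z_{p+1},Z_{p'-1},Z_{p'}$. Each nonempty segment, with the sum of its modified weights, is of one of the following kinds:

- $P_1\cup\dots\cup P_p$, whose demands lie in $Z_0$;
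- $P_{p'+1}\cup\dots\cup P_m$, whose demands lie in $Z_m$;
- $P_{p+2}\cup\dots\cup P_{p'-1}$, with at most two demands in each of $Z_{p+1}$ and $Z_{p'-1}$, and no others;
- a single piece, whose demands lie in two joints.

Call the segments and the junctions *blocks*. There are at most $12n$ blocks. Regard the entries of the vectors on the joints between blocks as variables. There are at most $36n$ of them. Require each variable to be nonnegative, nonpositive or zero, according to its present sign. Then the restrictions on demands listed above remain valid.

Under these sign constraints, the condition that the weight $x$ of a block lies in its cone is a system of inequalities $x\cdot d\ge0$, where $d$ is integral with entries bounded in terms of $s$. Moreover, if such an $x$ is integral, then a multiple of $x$ bounded in terms of $s$ lies in $\Sigma$. These two facts hold for the following reasons:

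- for the first three kinds of segment, by Proposition 2.7;
- for cographic blocks, by Theorem 2.4 (b);
- for a graphic piece in a link, by Theorem 2.5 (a), since two triangles contain no matching of size 3;
- for $R_{10}$ and the small junctions, because there are finitely many such matroids, each with a rational polyhedral cone.

We obtain a nonempty pointed polyhedron in at most $36n$ variables, defined by inequalities with bounded integer coefficients and integer right-hand sides. By Cramer's rule it has a vertex whose denominator is bounded in terms of $n$ and $s$. At this vertex, a bounded multiple of the weight of every block lies in $\Sigma$. Summing over the blocks proves the claim. □

### 4.3 Graphic junctions

It remains to reduce large graphic junctions to bounded size. The next lemma explains the role of live edges.

**Lemma 4.3.** *Consider a graphic presentation of $N$, and let $w\in\Sigma(M)$ have its demands in $N$. Then $w=x+\sum_j y_j$, where $y_j\in\Sigma(B_j)$, $x\in\Sigma(P)$, and every demand of $x$ is live.*

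*Proof.* By Lemma 2.1, it suffices to treat $w=\chi_C-2\chi_f$ with $f\in N$. We may assume that $C$ lies in no branch.

Partition $C$ into the singletons of $C\cap P$ and the nonempty sets $C_j=C\cap(B_j\setminus P)$. Each $C_j$ is independent and sums to a point of $Z_j$. If $Z_j$ is a triangle contained in $\langle C_j\rangle$, split $C_j$ into the two subsets that sum to the other two points of $Z_j$.

Now each part $I$ has a sum $t_I\in P$ with $\langle I\rangle\cap\langle P\rangle=\{0,t_I\}$. Let $J$ be the part containing $f$. Then $t_J$ is live, and
$$\chi_C-2\chi_f=(\chi_J+\chi_{t_J}-2\chi_f)+\sum_{I\ne J}(\chi_I-\chi_{t_I})+\Big(\sum_{I\ne J}\chi_{t_I}-\chi_{t_J}\Big).$$
Each term other than the last is zero or a generator of some $\Sigma(B_j)$. The points $t_I$ form a circuit, or are two equal points. So the last term lies in $\Sigma(P)$, and its only possible demand is $t_J$. □

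*Proof of the if-part of Theorem 1.2.* Suppose that no presentation of $N$ has three disjoint live edges, and put $n=|N|$. Let $w\in K(M)$ be integral with its demands in $N$. By doubling, we may assume that $w$ is Eulerian.

Take a decomposition, and mark one piece containing each point of $N$. By (2.5), we may assume that all leaves are marked. Then every piece has degree at most $n$.

Let $P$ be a graphic junction, with graph $G$. The components of the tree minus $P$ give the branches of a presentation of $N$. Let $T$ be the set of ends of those edges of $G$ that lie in $N$ or in a joint $Z_j$. Then $|T|\le5n$. Call the edges with both ends in $T$ *terminal edges*. On all other edges of $G$ we have $w\ge0$.

We use the contraction idea of Hagerup, Katajainen, Nishimura and Ragde [1]. For each map $T\to V\Gamma$, choose an extension $\rho:VG\to V\Gamma$ minimizing $\sum w(e)d^\rho(e)$ over the nonterminal edges $e$. Identify two vertices outside $T$ if all the chosen extensions agree on them. Delete loops, and merge parallel edges by adding their weights.

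The resulting graph $G'$ has size bounded in terms of $n$, and has the same terminal edges as $G$. Let $P'$ be its cycle matroid. Gluing the same branches to $P'$ gives a regular matroid $M'\supseteq N$ with an integral weight $w'$. Multiflows in $G$ map to multiflows in $G'$, so $w'\in K(M')$ by Lemma 2.2. We claim:

(4.2) If $kw'\in\Sigma(M')$ for a positive integer $k$, then $24kw\in\Sigma(M)$.

Apply Lemma 4.3 in $M'$ to write $kw'=x'+\sum_jy_j$. The demands of $x'$ are live, so by hypothesis they contain no matching of size 3. Put $x=kw-\sum_jy_j$. This is an integral weight on $P$. It equals $x'$ on the terminal edges and $kw\ge0$ on the other edges, so its demands contain no matching of size 3 either.

Let $\sigma:VG\to V\Gamma$ be any map, and let $\rho$ be the chosen extension of $\sigma|_T$. Then $\rho$ is well defined on $G'$, and
$$x\cdot d^\sigma\ \ge\ x\cdot d^\rho\ =\ x'\cdot d^\rho\ \ge\ 0.$$
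Theorem 2.5 (a) gives $24x\in\Sigma(P)$, which proves (4.2).

Carry out this contraction at the graphic junctions one at a time. Each contraction leaves the tree and all other pieces unchanged. After at most $2n$ contractions, Proposition 4.2 applies with $s$ depending only on $n$. By (4.2), a multiple of $w$ depending only on $n$ lies in $\Sigma(M)$. □

### 4.4 Explicit families

Recall that a matroid is *internally 4-connected* if it is 3-connected and each of its 3-separations has a side with exactly three elements. The next proposition contains Corollary 1.3 (2), and is also needed in Section 5.

**Proposition 4.4.** *Let $N_0$ be an internally 4-connected regular matroid that is not graphic. Let $N$ be obtained by gluing copies $Q_1,\dots,Q_m$ $(m\ge0)$ of $M(K_5)$ along pairwise disjoint triangles of $N_0$. Then $\mathrm{frac}(N)<\infty$.*

*Proof.* Otherwise Lemma 4.1 gives a presentation with $\langle M\rangle=\langle N\rangle$ and $r(P)\ge5$. For each $j$, the sets $A_j$ and $B_j$ are flats covering $M$, and
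$$r(A_j)+r(B_j)\le r(M)+2.\tag{4.3}$$
By internal 4-connectivity, $|N_0\setminus A_j|\le3$ or $|N_0\cap A_j|\le3$.

Suppose that the first alternative holds for every $j$. Each $(N_0\setminus A_j)\cup Z_j$ is regular with at most six points, and hence graphic. Gluing these matroids to $P$ gives a graphic matroid containing $N_0$, a contradiction.

So $|N_0\cap A_j|\le3$ for some $j$. Since $M(K_5)$ is not the union of two proper flats, each $Q_i$ lies in $A_j$ or in $B_j$.

If all $Q_i$ lie in $B_j$, then $r(B_j)\ge r(M)-1$, because all cocircuits of $N_0$ have at least three elements. If some $Q_i$ lies in $A_j$, then $N_0\cap A_j$ is the triangle of $Q_i$, and $i$ is unique. A triangle is not a cocircuit in a binary matroid, so $B_j$ spans $N_0$ and $r(B_j)\ge r(M)-2$. In both cases (4.3) gives $r(P)\le r(A_j)\le4$, a contradiction. □

*Proof of Corollary 1.3 (1).* The only-if part is Theorem 1.2 with no branches. Conversely, suppose that no graph representing $N$ has a matching of size 3. By the list following Theorem 1.1, one of the following holds:

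- $N$ is the union of at most two joints;
- $N$ is connected and has rank at most 4;
- $N$ is the cycle matroid of $K_{2,l}$ or $K_{1,1,l}$, with $l\ge4$.

Section 3 handles the first case, and Lemma 4.1 the second.

In the third case, $N$ consists of pairs $\{x_i,x_i+e\}$ and possibly the point $e$, where $e,x_1,\dots,x_l$ are independent. Suppose that there is a presentation with three disjoint live edges, $\langle M\rangle=\langle N\rangle$ and $r(P)\ge5$.

We show that $e\in\langle A_j\rangle$ for every $j$. If $e$ lies in neither $\langle A_j\rangle$ nor $\langle B_j\rangle$, then each pair has one point $a_i$ in $A_j$ and the other in $B_j$. All sums $a_i+a_{i'}$ then lie in $\langle Z_j\rangle$, although they span a space of dimension $l-1\ge3$. If $e\in\langle B_j\rangle\setminus\langle A_j\rangle$, then all pairs lie in $B_j$, and (4.3) gives $r(P)\le2$. Both are impossible.

Hence $e\in\langle P\rangle$. If a branch $B_j$ contains a point of $N\setminus P$, then it contains the whole pair of that point, and so $e\in Z_j$.

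If $e\in P$, it follows from (4.1) that every live edge contains an end of $e$. If $e\notin P$, then $N\subseteq P$ and the live edges form a graph representing $N$. In neither case are there three disjoint live edges. □

## 5 Large finite fractionality

We prove Theorem 1.5. The construction forces a discrete Poisson equation on a cycle of length $k$.

Let $k\ge6$ be even. Let $G$ have vertices $y_i,z_i$ $(i\in\mathbf Z/k\mathbf Z)$ and edges
$$a_i=z_iy_i,\qquad b_i=z_iy_{i+1},\qquad c_i=z_iy_{i-1},\qquad e^*=y_0y_3 .$$
The graph $G-e^*$ is the prism over a $k$-cycle, with rungs $a_i$. It is 3-connected and planar, and $y_0,y_3$ lie on no common face. So $G$ is not planar.

The only 3-vertex cuts of the prism are the neighborhoods of vertices, and each cuts off a single vertex. They remain independent sets in $G$, since $y_0,y_3$ have no common neighbor. Hence $G$ is internally 4-connected.

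Thus the cographic matroid $N_0=M^*(G)$ is internally 4-connected and not graphic. Its cuts are the even subgraphs of $G$, and the sets $Z_i=\{a_i,b_i,c_i\}$ are disjoint triangles of $N_0$.

Along each $Z_i$ glue a copy $Q_i$ of $M(K_5)$ on vertices $s,t,x_1,x_2,x_3$, with
$$a_i=st,\qquad b_i=sx_1,\qquad c_i=tx_1 .$$
The resulting matroid $N$ has $10k+1$ points, and $\mathrm{frac}(N)<\infty$ by Proposition 4.4.

**The weight.** On $N_0$ put
$$v(a_i)=-2,\qquad v(b_i)=v(c_i)=2,\qquad v(e^*)=2k+4.$$
On $Q_i$, let $d$ be the metric of $K_{2,3}$ with sides $\{s,t\}$ and $\{x_1,x_2,x_3\}$. Let $u_i$ be the sum of the following nine generators of $\Sigma(Q_i)$:
$$\chi_{sx_j}+\chi_{tx_j}-\chi_{st},\qquad g^p_{jl}=\chi_{px_j}+\chi_{px_l}-\chi_{x_jx_l}\quad(p\in\{s,t\},\ j<l).$$
Each is orthogonal to $d$. Let $\epsilon_0=1$, $\epsilon_1=-1$, and $\epsilon_i=0$ otherwise. Define the integral weight
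$$w=v+\sum_i(u_i+\epsilon_i\chi_{b_i}).$$
By Lemma 2.2, $w\in K(N)$ if and only if there are $\alpha_i\in\mathbf Q^{Z_i}$ with
$$v+\sum_i\alpha_i\in K(N_0),\qquad u_i+\epsilon_i\chi_{b_i}-\alpha_i\in K(Q_i)\quad\text{for all } i.\tag{5.1}$$

**Every solution has denominator $k$.** Given a solution of (5.1), put $r_i=\alpha_i(a_i)+\alpha_i(b_i)$ and $l_i=\alpha_i(a_i)+\alpha_i(c_i)$. The metric $d$ gives
$$r_i+l_i\le\epsilon_i .$$
The cycles $\{a_i,b_i,a_{i+1},c_{i+1}\}$, $\bigcup_i\{a_i,b_i\}$ and $\bigcup_i\{a_i,c_i\}$ of $G$ give
$$r_i+l_{i+1}\ge0,\qquad\sum_ir_i\ge0,\qquad\sum_il_i\ge0.$$
Since $\sum_i\epsilon_i=0$, all these inequalities hold with equality. Hence $l_i=-r_{i-1}$, $r_i-r_{i-1}=\epsilon_i$ and $\sum_ir_i=0$. Therefore
$$r_0=1-1/k,\qquad r_i=-1/k\quad(i\ne0).\tag{5.2}$$
If $\kappa w\in\Sigma(N)$, then Lemma 2.2 gives a solution of (5.1) with all $\kappa\alpha_i$ integral. So $k$ divides $\kappa$.

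**A solution exists.** With $r_i$ as in (5.2), put $\alpha_i(a_i)=0$, $\alpha_i(b_i)=r_i$ and $\alpha_i(c_i)=-r_{i-1}$.

The weight on $Q_i$ is then $u_i-r_{i-1}(\chi_{sx_1}-\chi_{tx_1})$. We have
$$2(\chi_{sx_1}-\chi_{tx_1})=(g^s_{12}-g^t_{12})+(g^s_{13}-g^t_{13})-(g^s_{23}-g^t_{23}).$$
Since $|r_{i-1}|<1$, this weight is a nonnegative combination of the nine generators.

For $N_0$, it suffices by Theorem 2.4 (b) to show that every cycle of $G$ has nonnegative weight. The absolute values of all entries of the $\alpha_i$ sum to less than 4. So a cycle through $e^*$ has positive weight. So does a cycle avoiding $e^*$ that contains both $b_i$ and $c_i$ for some $i$, since its $v$-weight is at least 4.

Every other cycle alternates with the matching $\{a_i\}$. It therefore consists of steps $y_i\to z_i\to y_{i+1}$ of weight $r_i$ and steps $y_i\to z_i\to y_{i-1}$ of weight $-r_{i-1}$. Its total weight is a multiple of $\sum_ir_i=0$.

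Thus $w\in K(N)$. It is the net weight of a feasible integer instance in which $F=N$ and the capacities are placed on parallel copies of the points. Hence $k$ divides $\mathrm{frac}(N)$, and Theorem 1.5 is proved.

## 6 Concluding remarks

The proof of Theorem 1.2 bounds every finite $\mathrm{frac}(N)$ by a function of $|N|$. This function is very large, because of the contraction in Section 4.3, while Theorem 1.5 gives only a linear lower bound. We do not know the true growth, nor exactly which integers occur as fractionalities.

Lemma 4.1 makes the criterion of Theorem 1.2 decidable. Whether it can be tested in polynomial time is left open.
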